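\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Nonrandom non-adaptive group testing with an asymptotically optimal
number of tests under many errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In error-correcting non-adaptive group testing, up to $d$ defective items among
$N$ must be identified from $t$ tests, although up to $E$ outcomes may be
flipped adversarially. For every fixed $\epsilon>0$, we give a nonrandom
measurement matrix for this task with
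\[
t\le(1+\epsilon)\frac{(d+1)^{d+1}}{d^d}(2E+1)+d^2\log N\cdot(d\log N)^{o(1)}.
\]
Each entry is generated in time $(d\log N)^{1+o(1)}$, and decoding is
deterministic and takes time $t^{1+o(1)}$. If $d\to\infty$, $d=o(N)$, and
$E\ge(d\log N)^{1+\eta}$ for a fixed $\eta>0$, the scheme uses
$(2\eu+o(1))dE$ tests and is decoded in time $O(t)$. In this range, the number
of tests is optimal among all non-adaptive schemes, including the leading
constant. Without errors, the scheme saves a factor $(\log N)^{1-o(1)}$ in
tests over that of Bui et al.\ when $d$ is polylogarithmic in $N$, but it does
not save tests for every $d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Pooling was proposed by Dorfman~\cite{dorfman} as a cheap way to screen blood
samples. In the abstract version of his problem, at most $d$ of $N$ items are
defective, and a test on a subset of the items reports whether the subset
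contains a defective one. We study the \textit{non-adaptive} version, in which
the $t$ tests are fixed beforehand and form the rows of a binary $t\times N$
measurement matrix. Identification must be exact for every defective set.

When $N$ is huge, neither the construction nor the decoder can afford to visit
all items. One then asks for a \textit{strongly explicit} matrix, whose entries
are generated deterministically in time $\poly(t)$, and for a decoder that runs
in time $\poly(t)$. Bui et al.~\cite{bui} met both requirements with the
Kautz--Singleton matrix~\cite{ks}. Their scheme has $O(d^2r^2)$ tests, where
$r\approx\log N/\log(d\log N)$, and it assumes that all outcomes are correct.
For comparison, $\Omega(d^2\log N/\log d)$ tests are necessary when
$2\le d\le\sqrt N$~\cite{dr}. Porat and Rothschild~\cite{pr} achieve
$O(d^2\log N)$ deterministically, but their construction takes time
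$\Omega(N)$.

If $E$ outcomes may be wrong, the standard tool is a $(d,z)$-disjunct matrix
with $z=2E+1$: every item lies in $z$ tests that avoid any given $d$ other
items. D'yachkov, Rykov, and Rashad~\cite{drr} showed that, for large $N$, each
unit of $z$ costs
\[
C_d=\frac{(d+1)^{d+1}}{d^d},\qquad \eu d<C_d<\eu(d+1),
\]
tests, and that random matrices approach this cost. Fast decoding under errors
was studied by Cheraghchi~\cite{cheraghchi} and by Ngo, Porat, and
Rudra~\cite{npr}. Cheraghchi and Nakos~\cite{cn} gave random matrices with
nearly linear decoding time for false positives alone or false negatives alone,
and asked for a scheme that handles both kinds.

The strongly explicit constructions known to us lose in two ways. The first
concerns the order of $t$. Repeating the Kautz--Singleton matrix gives
$O(d^2r^2+drz)$ tests, so every error costs $r$ times too much. Concatenating a
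Reed--Solomon code with a short code from~\cite{pr} gives $O(d^3\log N+dz)$
tests, which is $O(dz)$ only when $z=\Omega(d^2\log N)$. The second loss
concerns the constant. These constructions are analyzed through the overlap of
two columns. Columns of weight $W$ overlap in about $W^2/t$ rows or more on
average, so this analysis certifies at most about $W-dW^2/t\le t/(4d)$ for $z$.
It gives the constant $4$ instead of $\eu$.

\subsection{Contributions}

\textbf{Overview:} We strengthen the main theorem of~\cite{bui} (Theorem~8
there) in the direction of error correction. For every fixed $\epsilon>0$ and
all $1\le d<N$ and $z\ge1$, Theorem~\ref{thr:main} gives a strongly explicit
$(d,z)$-disjunct matrix with
\[
t\le(1+\epsilon)C_dz+d^2\log N\cdot(d\log N)^{o(1)}
\]
tests, where $o(1)$ refers to $d\log N\to\infty$. A deterministic decoder
corrects $\lfloor(z-1)/2\rfloor$ errors of both kinds in time $t^{1+o(1)}$. The
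constant $C_d$ is optimal for $d=o(N)$. The second term is optimal up to the
factor $(d\log N)^{o(1)}$ for $2\le d\le\sqrt N$. To our knowledge, this is the
first strongly explicit scheme with an asymptotically optimal number of tests
throughout the range $E\ge(d\log N)^{1+\eta}$, $d\to\infty$, $d=o(N)$
(Corollary~\ref{cor:opt}).

\textbf{Comparison:} Table~\ref{tbl:cmp} lists the numbers of tests. Scheme
$\langle\mathbf 6\rangle$ pays as little per error as a random matrix. Its
additive term is a factor $(d\log N)^{o(1)}$ above that of $\langle4\rangle$
and $\langle5\rangle$, neither of which is strongly explicit. Its decoding time
is almost linear, whereas the bound in~\cite{bui} is
$O(d^6r^4+d^{3.57}r^{6.26})$. For $z=1$, scheme $\langle1\rangle$ still has
fewer tests when $\log N$ is very small compared with $d$
(Section~\ref{sec:eval}).

\begin{table}[ht]
\centering
\caption{Number of tests in $(d,z)$-disjunct matrices, for fixed $\epsilon>0$.}
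\label{tbl:cmp}
\begin{tabular}{|c|l|l|l|}
\hline
No. & Scheme & Construction & Number of tests\\ \hline
$\langle1\rangle$ & Bui et al.~\cite{bui} ($z=1$) & Strongly explicit & $O(d^2r^2)$\\
$\langle2\rangle$ & Kautz--Singleton~\cite{ks}, repeated & Strongly explicit & $O(d^2r^2+drz)$\\
$\langle3\rangle$ & Concatenation with~\cite{pr}, repeated & Strongly explicit & $O(d^3\log N+dz)$\\
$\langle4\rangle$ & Porat--Rothschild~\cite{pr}, repeated & Time $\Omega(N)$ & $O(d^2\log N+dz)$\\
$\langle5\rangle$ & Random coding~\cite{drr} & Random & $(1+\epsilon)C_dz+O(d^2\log N)$\\
$\langle\mathbf 6\rangle$ & \textbf{Theorem~\ref{thr:main}} & Strongly explicit & $(1+\epsilon)C_dz+d^2\log N\,(d\log N)^{o(1)}$\\ \hline
\end{tabular}
\end{table}

\textbf{Origin of the ideas:} The decoder follows the pattern of Indyk, Ngo,
and Rudra~\cite{inr}, also used in~\cite{bui}: decode small inner matrices,
then run list recovery. Our hash family reuses its seed in the spirit of Nisan
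and Zuckerman~\cite{nz}. Its triangular form is the one behind Hensel lifting
and T-functions~\cite{klimov}. Ta-Shma's codes~\cite{tashma} are the closest
precedent for an explicit code that is optimal up to a subpolynomial factor.
Inclusion--exclusion under limited independence comes from~\cite{even,indyk}.
Storing the hash values of neighboring positions in order to link the pieces of
an item is an idea from sparse recovery~\cite{glps,lnnt}.

\subsection{Outline}
Section~\ref{sec:pre} collects the standard tools. Section~\ref{sec:hash}
builds the hash family on which the matrix rests. Section~\ref{sec:main} states
and proves the main theorem. Section~\ref{sec:eval} compares the bounds in
three settings, and Section~\ref{sec:cls} concludes with an open problem.

\section{Preliminaries}
\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $N,d,E,\mathbb D$: number of items, bound on the number of defective
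items, bound on the number of errors, defective set.
\item $\log,\ln,\eu$: binary logarithm, natural logarithm, and its base.
\item $k=\lceil\log N\rceil$. Items are distinct vectors $x\in\F_2^k$.
\item $f_x$: the polynomial over $\F_2$ whose coefficient vector is the binary
string $x$. It can be evaluated in any field of characteristic two.
\end{itemize}
Time is measured on a RAM with words of $O(\log t)$ bits. The field
$\F_{2^\omega}$ is constructed deterministically in time
$\poly(\omega)$~\cite{shoup}. A polynomial of degree less than $n$ is evaluated
at $n$ distinct points of this field in time $n\,\poly(\omega)$~\cite{vzgg}.

\subsection{Error-correcting disjunct matrices}

\begin{definition}
A row of a binary matrix is \emph{private} for a pair $(x,S)$ if it contains
item $x$ and no item of the set $S$. The matrix is $(d,z)$-disjunct if every
pair with $|S|\le d$ and $x\notin S$ has at least $z$ private rows.
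\end{definition}

The case $z=1$ is the usual $d$-disjunct matrix. If at most
$E=\lfloor(z-1)/2\rfloor$ outcomes are flipped, an item is defective if and
only if at most $E$ of its tests are reported negative. Indeed, a non-defective
item has at least $z-E>E$ such tests. We call this the \textit{threshold rule}.

The next bound is essentially that of~\cite{drr}. We include its short proof.

\begin{lemma}
\label{lem:lower}
Every $(d,z)$-disjunct $t\times N$ matrix has $t\ge(1-d/N)C_dz$. For $d\ge2$,
every matrix that identifies up to $d$ defective items despite $E$ errors has
$t\ge(1-d/N)C_{d-1}(2E+1)$.
\end{lemma}
\begin{proof}
Choose $x$ uniformly, and let $S$ consist of $d$ independent uniform samples
from the other items. A row with $\pi N$ ones is private for $(x,S)$ with
probability
\[
\pi(1-\pi)^d(1-1/N)^{-d}\le\frac{1}{(1-d/N)C_d}.
\]
Summing over the rows proves the first claim. For the second, let $|S|\le d-1$
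and $x\notin S$. The outcomes for $S$ and $S\cup\{x\}$ must differ in at least
$2E+1$ rows, so the matrix is $(d-1,2E+1)$-disjunct.
\end{proof}

\subsection{List recovery of Reed--Solomon codes}

\begin{lemma}[Sudan~\cite{sudan}, Alekhnovich~\cite{alek}]
\label{lem:lr}
Let $\ell\ge1$ and $0<\alpha\le1$. Suppose that each of $n$ distinct points
$\xi\in\F_{2^\omega}$ has a list $L_\xi\subseteq\F_{2^\omega}$ of size at most
$\ell$. Then at most $2\ell/\alpha$ polynomials $f$ of degree at most
$\alpha^2n/(8\ell)$ satisfy $f(\xi)\in L_\xi$ for at least $\alpha n$ of the
points. They can be found deterministically in time
$n\,\poly(\ell/\alpha,\omega)$.
\end{lemma}

For the count, note that $M=\lceil2\ell/\alpha\rceil\le3\ell/\alpha$ such
polynomials would pass through at least
$M\alpha n-\binom M2\alpha^2n/(8\ell)>\ell n$ list entries, which is
impossible. The algorithm is Sudan's, in the nearly linear implementation
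of~\cite{alek}. It needs univariate root finding, which takes deterministic
polynomial time in characteristic two~\cite{berlekamp}.

\subsection{Limited independence}

The following estimate is standard~\cite{even,indyk}.

\begin{lemma}
\label{lem:bonf}
Let $0<\delta<1/2$, $J=\lceil8\ln(1/\delta)\rceil$,
$\emptyset\ne G\subseteq\F_P$, and $p=|G|/P$. Let $g$ be a uniformly random
polynomial over $\F_P$ of degree at most $J$. Then every $T\subseteq\F_P$
satisfies
\[
\Pr[g(T)\cap G=\emptyset]\ge(1-p)^{|T|}-\delta.
\]
The same bound holds conditionally on $g(a)\in G$, for any $a\notin T$.
\end{lemma}
\begin{proof}
With or without the conditioning, the events $g(b)\in G$ for $b\in T$ are
$J$-wise independent and have probability $p$. We may assume
$p|T|\le\ln(1/\delta)$, since otherwise the right side is negative. By the
Bonferroni inequalities, both the probability and $(1-p)^{|T|}$ lie between the
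partial sums of $\sum_j\binom{|T|}j(-p)^j$ of orders $J-1$ and $J$. These sums
differ by $\binom{|T|}Jp^J\le(\eu p|T|/J)^J\le\eu^{-J}\le\delta$.
\end{proof}

\section{A small family of almost universal hash functions}
\label{sec:hash}

We need to hash the items into $Q\le d$ buckets so that any two collide with
probability close to $1/Q$, using only about $kQ$ functions. The usual method
evaluates $f_x$ at a point and hashes the value with an independent
seed~\cite{stinson}. Each of its two stages costs a factor $Q$.

We place evaluation points on the nodes of a tree instead. A seed is a path in
the tree, and each step of the path has two roles: it hashes the value at the
current node, and it selects the next evaluation point. On its own, this loses
a logarithmic factor in the collision probability at every level. We remove the
loss by adding a term that, for almost every start of the path, makes the
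output a bijective function of the remaining steps.

\begin{theorem}
\label{thr:hash}
Let $k,m,s\ge1$ be integers, $q=2^s$, and let $R\ge kq^2$ be a power of two.
Put $n=Rq^{m+2}$ and $I=\log n$. There are $\F_2$-linear maps
$\tilde h_u:\F_2^k\to\F_q^m$, indexed by a set $U$ of $n$ seeds, such that
\[
\Pr_{u\in U}[\tilde h_u(x)=v]\le\Big(1+\frac{2I^m}{q}\Big)q^{-m}
\qquad\text{for all }x\ne0\text{ and }v\in\F_q^m.
\]
Given $x$, all $n$ values $\tilde h_u(x)$ are computed in time $n\,\poly(I)$.
\end{theorem}
\begin{proof}
\textbf{Construction:} A seed is a tuple
\[
u=(\rho,\gamma,c_1,\ldots,c_m)\in\{1,\ldots,R\}\times\F_{q^2}\times\F_q^m.
\]
The \textit{nodes} are the prefixes $\nu_0=(\rho)$ and
$\nu_j=(\rho,\gamma,c_1,\ldots,c_{j-1})$, $1\le j\le m-1$, of all seeds. There
are at most $n$ nodes, so we can give them distinct points $\xi_\nu\in\F_n$.
Let $\zeta_1,\ldots,\zeta_I$ be the coordinates of $f_x(\xi_\nu)$ in a fixed
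basis over $\F_2$, and put
\[
\phi_{x,\nu}(Y)=\zeta_1Y+\zeta_2Y^2+\cdots+\zeta_IY^I\in\F_2[Y].
\]
Identify $\F_{q^2}$ with $\F_q^2$ as an $\F_2$-vector space, and write
$\phi_{x,\nu_0}(\gamma)=(a,b)$. Define $\tilde h_u(x)=(y_1,\ldots,y_m)$ by
\begin{equation}
\label{eq:hash}
y_1=bc_1+a,\qquad y_{j+1}=bc_{j+1}+\phi_{x,\nu_j}(c_j)\quad(1\le j\le m-1).
\end{equation}
For fixed $u$, every step is $\F_2$-linear in $x$. One multipoint evaluation of
$f_x$ gives the time bound.

\textbf{Counting:} Fix $x\ne0$ and $v$. Call a node $\nu$ \textit{null} if
$f_x(\xi_\nu)=0$. Fewer than $k$ nodes are null. At any other node,
$\phi_{x,\nu}$ is nonconstant, so it takes each value at most $I$ times.

Suppose that $(\rho,\gamma)$ gives $b\ne0$. The last term of $y_{j+1}$
in~\eqref{eq:hash} depends only on $\rho,\gamma,c_1,\ldots,c_j$. Hence the
equations $y_j=v_j$ determine $c_1,\ldots,c_m$ one after another. Such pairs
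$(\rho,\gamma)$ contribute at most $Rq^2$ seeds.

For the other pairs, let $A_j$ be the number of tuples
$(\rho,\gamma,c_1,\ldots,c_{j-1})$ with $b=0$ and $y_i=v_i$ for all $i\le j$.
This is well defined, because $y_j$ does not depend on $c_j$ when $b=0$. The
tuples counted by $A_1$ satisfy $\phi_{x,\nu_0}(\gamma)=(v_1,0)$, so
\[
A_1\le RI+kq^2.
\]
For $j<m$, a tuple counted by $A_j$ is a node $\nu_j$, and its extensions
counted by $A_{j+1}$ satisfy $\phi_{x,\nu_j}(c_j)=v_{j+1}$. There are at most
$q$ of them if the node is null, and at most $I$ otherwise. Therefore
\[
A_{j+1}\le IA_j+kq.
\]
Since $I\ge2$ and $R\ge kq^2$, we get $A_m\le I^{m-1}(RI+kq^2+kq)\le2RI^m$. The
coordinate $c_m$ is free. In total, at most $Rq^2+2RqI^m$ seeds satisfy
$\tilde h_u(x)=v$. Dividing by $n$ completes the proof.
\end{proof}

\section{Nonrandom error-correcting disjunct matrices}
\label{sec:main}

\begin{theorem}
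\label{thr:main}
Let $1\le d<N$ and $z\ge1$ be integers. Put $\kappa=\log(4d\log N)$, let
$1/\kappa\le\epsilon\le1/2$, and put
\[
\Gamma=\Big(\sqrt{\log d\cdot\log\kappa}+\log^2\kappa\Big)\log\frac1\epsilon.
\]
There is a nonrandom $(d,z)$-disjunct $t\times N$ matrix $\cM$ with
\[
t\le(1+\epsilon)C_dz+d^2\log N\cdot2^{O(\Gamma)}.
\]
Each entry of $\cM$ is generated in time $d\log N\cdot2^{O(\Gamma)}$. If at
most $\lfloor(z-1)/2\rfloor$ outcomes are flipped, a deterministic algorithm
identifies any set of at most $d$ defective items in time
\[
O(t)+d^2\log N\cdot2^{O(\kappa/\log\kappa)}.
\]
All implied constants are absolute.
\end{theorem}

Note that $\Gamma=O(\kappa/\log\kappa)$ for every admissible $\epsilon$. Both
exponential factors are therefore $(d\log N)^{o(1)}$. The matrix will have
$t\ge d^2\log N$, so the decoding time is $t^{1+o(1)}$.

The proof occupies the next three subsections. We hash the items into slightly
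too few buckets, and then take a pseudorandom sample of each bucket. The chance
that a sample misses the defective items is essentially a convex function of
their number in the bucket. By Jensen's inequality, only the \textit{mean} of
this number matters, and Theorem~\ref{thr:hash} controls the mean. This is how
a bound on pairs of items leads to the constant $C_d$.

\subsection{Construction}
\label{sub:con}

\textbf{Buckets:} Put $\delta=\epsilon/20\le1/40$. Let $Q=2^w$ be the largest
power of two not exceeding $\max\{1,\delta(d+1)\}$, and put $p_0=Q/(d+1)$. Then
\begin{equation}
\label{eq:Q}
Q\le d,\qquad \delta/2<p_0\le1/2,\qquad\text{and}\qquad p_0\le\delta\ \text{ if }Q>1.
\end{equation}
Let $\lambda=\lceil\log\kappa\rceil$, and apply Theorem~\ref{thr:hash} with
\[
s=20\big\lceil\sqrt{\lambda\log d}+\lambda^2\big\rceil,\qquad
m=\max\{1,\lceil w/s\rceil\},
\]
and with $R$ the least power of $q=2^s$ that is at least $kq^2$. Since
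$Q\le q^m\le qQ$, we have
\begin{equation}
\label{eq:n}
kQq^4\le n\le kQq^6,\qquad n=q^H\ \text{ for an integer }H\le\kappa/s+6.
\end{equation}
From $s\le100\kappa$ we get $I\le\kappa+6s\le601\kappa$, and so
$\log I\le11\lambda$. Hence
\[
m\log I\le11\Big(\lambda+\frac{\lambda\log d}{s}\Big)\le\frac{11s}{20},
\qquad\log\frac2\delta\le\log(40\kappa)\le7\lambda\le\frac{7s}{20}.
\]
It follows that $2I^m/q\le\delta$. Let $h_u(x)\in\F_2^w$ consist of the first
$w$ bits of $\tilde h_u(x)$. Apply Theorem~\ref{thr:hash} to $x-y$ and to the
$q^m/Q$ vectors $v$ whose first $w$ bits vanish. This gives
\begin{equation}
\label{eq:coll}
\Pr_u[h_u(x)=h_u(y)]\le(1+\delta)/Q\qquad(x\ne y).
\end{equation}

\textbf{Tags:} Put
\[
\ell=\frac{10^5}{\delta},\qquad\beta=\frac1{40(H+1)},\qquad
\omega=\Big\lceil\frac{8\ell Iq}{\beta^2}\Big\rceil,\qquad\K=\F_{2^\omega}.
\]
We have $q\ge2^{20}$, $q\ge2/\delta$, and $H+1\le I\le\delta q/2$. Together
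with~\eqref{eq:Q} and~\eqref{eq:n}, these inequalities give
\begin{equation}
\label{eq:nlarge}
dk/n\le\delta/2,\qquad k\le\beta^2n/(8\ell).
\end{equation}

Give the seeds distinct points $\xi_u\in\K$, and order them arbitrarily. For
$0\le i\le H$, cut $U$ into consecutive \textit{blocks of level $i$}, each of
size $q^i$. A block $B$ of level $i<H$ lies in a unique block $B^+$ of level
$i+1$, its parent. The \textit{address} of $x$ on $B$ is
$h_B(x)=(h_u(x))_{u\in B}$.

Each block $B$ carries a \textit{message} about $x$, written as a polynomial
$F_{x,B}$ over $\K$.
\begin{itemize}
\item If $B$ has level $i<H$, the message is $h_{B^+}(x)$. Its $wq^{i+1}$ bits,
padded with zeros and cut into groups of $\omega$, are the coefficients of
$F_{x,B}$.
\item If $B=U$, the message is $x$, and $F_{x,U}=f_x$.
\end{itemize}
By $w\le I$, the choice of $\omega$, and~\eqref{eq:nlarge}, in both cases
\begin{equation}
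\label{eq:deg}
\deg F_{x,B}\le\beta^2|B|/(8\ell).
\end{equation}
Let $B_0\subset\cdots\subset B_H$ be the blocks that contain $u$. The
\textit{tag} of $x$ at $u$ is
\[
\tau_u(x)=\big(F_{x,B_0}(\xi_u),\ldots,F_{x,B_H}(\xi_u)\big),
\]
a string of $D=(H+1)\omega$ bits. Because of the last component, two distinct
items have equal tags at fewer than $k$ seeds.

\textbf{Tests:} Let $P$ be the least power of two with $P\ge10^6D/\delta^2$.
Fix $G\subset\F_P$ of size $\lfloor p_0P\rfloor$, and put $p=|G|/P$. Then
\begin{equation}
\label{eq:p}
\delta/3\le(1-\delta)p_0\le p\le p_0.
\end{equation}
For $\theta\in\F_P$, the \textit{short tag} of $x$ is
$\psi_{u,\theta}(x)=f_{\tau_u(x)}(\theta)\in\F_P$. Let
$J=\lceil8\ln(1/\delta)\rceil$. The matrix $\cM_0$ has one row for each tuple
$(u,v,\theta,g)$, where $u\in U$, $v\in\F_2^w$, $\theta\in\F_P$, and $g$ is a
polynomial over $\F_P$ of degree at most $J$. This row contains $x$ if and only
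if
\[
h_u(x)=v\quad\text{and}\quad g(\psi_{u,\theta}(x))\in G.
\]
The numbers $\omega$, $D$, and $P$ are all $2^{O(s)}$, and $sJ=O(\Gamma)$. So
$\cM_0$ has
\[
t_0=nQP^{J+2}\le d^2\log N\cdot2^{O(\Gamma)}
\]
rows. Also $t_0\ge nQ\ge d^2k$ by~\eqref{eq:Q} and~\eqref{eq:nlarge}. Finally,
$\cM$ consists of $\lceil(1+\epsilon)C_dz/t_0\rceil$ copies of $\cM_0$, so that
\begin{equation}
\label{eq:t}
(1+\epsilon)C_dz\le t\le(1+\epsilon)C_dz+t_0.
\end{equation}

To generate column $x$ of $\cM_0$, compute all $h_u(x)$ by
Theorem~\ref{thr:hash} and all tags by multipoint evaluation. Then run through
the triples $(u,\theta,g)$. This lists the ones of the column in time
$n2^{O(\Gamma)}=d\log N\cdot2^{O(\Gamma)}$. In particular, it gives any entry
of $\cM$.

\subsection{Disjunctness}

Put $\mu=(d/(d+1))^d$. Then $C_d=(d+1)/\mu$ and
$1/\eu<\mu\le\exp(-d/(d+1))$. Fix $S$ and $x\notin S$ with $|S|\le d$. Let
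$S_u=\{y\in S:h_u(y)=h_u(x)\}$ and $Z_u=|S_u|$. By~\eqref{eq:coll}
and~\eqref{eq:Q},
\[
\Ex_uZ_u\le(1+\delta)d/Q\le4/\delta.
\]
We claim that
\begin{equation}
\label{eq:jensen}
\Ex_u(1-p)^{Z_u}\ge(1-3\delta)\mu.
\end{equation}
If $Q=1$, this follows from $Z_u\le d$ and $p\le1/(d+1)$. If $Q>1$, then
$p\le p_0\le\delta$, and so $1-p\ge\exp(-p_0/(1-\delta))$. Jensen's inequality
now gives
\[
\Ex_u(1-p)^{Z_u}\ge\exp\Big(-\frac{1+\delta}{1-\delta}\cdot\frac d{d+1}\Big)
\ge\mu\exp\Big(-\frac{2\delta}{1-\delta}\Big)\ge(1-3\delta)\mu.
\]

Call $(u,\theta)$ \textit{bad} if some $y\in S_u$ has the same short tag as
$x$. Some $y\in S$ has the same tag as $x$ for at most $dk$ seeds. Two distinct
tags give the same short tag for fewer than $D$ values of $\theta$. Hence
\[
\Pr[(u,\theta)\text{ is bad}]\le\frac{dk}n+\frac DP\,\Ex_uZ_u\le\delta.
\]
If $(u,\theta)$ is not bad, apply Lemma~\ref{lem:bonf} with
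$a=\psi_{u,\theta}(x)$ and $T=\psi_{u,\theta}(S_u)$. Since $|T|\le Z_u$, the
row $(u,h_u(x),\theta,g)$ is private for $(x,S)$ for at least a fraction
$p((1-p)^{Z_u}-\delta)$ of the polynomials $g$. The fraction of private rows in
$\cM$ is therefore at least
\[
\frac pQ\big((1-3\delta)\mu-2\delta\big)
\ge\frac{(1-\delta)(1-9\delta)\mu}{d+1}
\ge\frac{1-\epsilon/2}{C_d}\ge\frac1{(1+\epsilon)C_d}.
\]
By~\eqref{eq:t}, there are at least $z$ private rows. Thus $\cM$ is
$(d,z)$-disjunct.

\subsection{Decoding}

The decoder first finds candidate tags in each bucket. It then assembles items
by climbing through the blocks, and finally applies the threshold rule.

\textbf{Step 1: Candidate tags.} Let $Y_{u,v,\theta}(g)\in[0,1]$ be the
fraction of the copies of row $(u,v,\theta,g)$ that are reported negative. For
$a\in\F_P$, compute the score
\[
\sigma_{u,v,\theta}(a)=\Ex_g\Big[Y_{u,v,\theta}(g)\Big(1-\frac{\mathbf 1[g(a)\in G]}p\Big)\Big]\le1.
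\]
Then form the lists
\begin{align*}
L_{u,v,\theta}&=\{a\in\F_P:\sigma_{u,v,\theta}(a)\ge1/20\},\\
L_{u,v}&=\{\tau\in\F_2^D:f_\tau(\theta)\in L_{u,v,\theta}
\text{ for at least }P/40\text{ values of }\theta\}.
\end{align*}

These lists are short whatever the outcomes are. By pairwise independence, the
functions $g\mapsto1-\mathbf 1[g(a)\in G]/p$, for $a\in\F_P$, are orthogonal
and have squared norm $(1-p)/p$. Bessel's inequality gives
$\sum_a\sigma_{u,v,\theta}(a)^2\le1/p$, so $|L_{u,v,\theta}|\le400/p$. The
choice of $P$ and~\eqref{eq:p} ensure that $D\le Pp/(40^2\cdot8\cdot400)$.
Hence Lemma~\ref{lem:lr} applies with $\alpha=1/40$. It computes $L_{u,v}$ and
shows that
\begin{equation}
\label{eq:list}
|L_{u,v}|\le32000/p\le\ell.
\end{equation}

Next we show that, for every defective item $x$, the set
\begin{equation}
\label{eq:good}
U_x=\{u:\tau_u(x)\in L_{u,h_u(x)}\}\quad\text{has size at least }n/40.
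\end{equation}
Write $\sigma(u,\theta)=\sigma_{u,h_u(x),\theta}(\psi_{u,\theta}(x))$, and
define $Z_u$ as above for $S=\mathbb D\setminus\{x\}$.

Suppose first that there are no errors. Every row containing $x$ is then
positive, so $\sigma(u,\theta)=\Ex_gY_{u,h_u(x),\theta}(g)$. The bucket of $x$
holds $Z_u+1$ defective items, and Lemma~\ref{lem:bonf} gives
$\sigma(u,\theta)\ge(1-p)^{Z_u+1}-\delta$. If $Q=1$, then $Z_u+1\le d$ and
$(1-p)^{Z_u+1}\ge\mu$. If $Q>1$, we use $p\le\delta$ and~\eqref{eq:jensen}. In
both cases,
\[
\Ex_{u,\theta}\,\sigma(u,\theta)\ge(1-4\delta)\mu-\delta\ge(1-7\delta)\mu.
\]

The left side is an average over $t/Q$ rows of $\cM$, with coefficients of
absolute value at most $1/p$. So one flipped outcome changes it by at most
\[
\frac Q{pt}\le\frac{d+1}{(1-\delta)(1+\epsilon)C_dz}\le\frac\mu z.
\]
Fewer than $z/2$ outcomes are flipped, so the average remains at least
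$(1/2-7\delta)\mu>1/10$. Since $\sigma(u,\theta)\le1$, at least $1/20$ of the
pairs $(u,\theta)$ have $\sigma(u,\theta)\ge1/20$. Hence at least $1/40$ of the
seeds have this property for at least $1/40$ of the values of $\theta$. This
proves~\eqref{eq:good}.

\textbf{Step 2: Candidate items.} We compute a set $\mathcal A_B$ of candidate
addresses for each block $B$, level by level. At level $0$, put
$\mathcal A_{\{u\}}=\F_2^w$.

Let $B$ have level $i$, and let $(v_u)_{u\in B}\in\mathcal A_B$. At each point
$\xi_u$ with $u\in B$, list the level-$i$ components of the tags in
$L_{u,v_u}$. By~\eqref{eq:list}, Lemma~\ref{lem:lr} with $\alpha=\beta$ returns
at most $2\ell/\beta$ polynomials. Discard those that do not have the format of
a message. We say that $B$ \textit{proposes} all messages obtained in this way
from the members of $\mathcal A_B$.

For a block $B'$ of level $i+1$, let $\mathcal A_{B'}$ consist of the addresses
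proposed by at least $\beta q$ of its $q$ children. Counting proposals gives
$|\mathcal A_{B'}|\le(2\ell/\beta^2)\max_B|\mathcal A_B|$, where $B$ ranges
over the children. Hence
\begin{equation}
\label{eq:A}
|\mathcal A_B|\le Q(2\ell/\beta^2)^i\qquad\text{for every block }B\text{ of level }i.
\end{equation}

Let $x$ be defective. We prove the following by induction on $i$: if $B$ has
level $i$ and $|U_x\cap B|\ge(i+1)\beta|B|$, then $B$ proposes its message
about $x$.

We first check that $h_B(x)\in\mathcal A_B$. This is clear for $i=0$. For
$i\ge1$, the set $U_x$ has density at least $i\beta$ in at least $\beta q$
children of $B$; otherwise its density in $B$ would be less than
$\beta+i\beta$. By induction, each of these children proposes $h_B(x)$, so
$h_B(x)\in\mathcal A_B$. Now consider the lists formed for the address
$h_B(x)$. They contain $F_{x,B}(\xi_u)$ for every $u\in U_x\cap B$, that is, at
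$\beta|B|$ or more points. By~\eqref{eq:deg}, list recovery returns $F_{x,B}$.
This completes the induction.

Since $(H+1)\beta=1/40$, it follows from~\eqref{eq:good} that the block $U$
proposes every defective item.

\textbf{Step 3: Verification.} For each item proposed by $U$, generate its
column of $\cM_0$ and count its negative tests from the values
$Y_{u,v,\theta}(g)$. Keep the item if it passes the threshold rule. Because
$\cM$ is $(d,z)$-disjunct, exactly the defective items are kept.

\textbf{Running time:} Tallying the copies takes time $O(t)$, and the rest of
Step~1 takes time $t_02^{O(s)}$. In Step~2, level $i$ has $n/q^i$ blocks. Each
candidate address costs time $q^i2^{O(s)}$, including a radix sort of the
proposals. Step~3 spends time $n2^{O(\Gamma)}$ on each proposed item.
By~\eqref{eq:A}, the total is
\[
O(t)+nQ\,(2\ell/\beta^2)^{H+1}\,2^{O(\Gamma)}.
\]
Here $2\ell/\beta^2=\kappa^{O(1)}$, and $H\le\kappa/\log^2\kappa+6$
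by~\eqref{eq:n}. So the total is $O(t)+d^2\log N\cdot2^{O(\kappa/\log\kappa)}$.
This completes the proof of Theorem~\ref{thr:main}.\qed

\subsection{Case of many errors}

\begin{cor}
\label{cor:opt}
Fix $\eta>0$. Suppose that $d\to\infty$, $d=o(N)$, and
$E\ge(d\log N)^{1+\eta}$. The least number of non-adaptive tests that identify
up to $d$ defective items despite $E$ flipped outcomes is $(2\eu+o(1))dE$. A
strongly explicit matrix with $t=(2\eu+o(1))dE$ tests solves this task and is
decoded deterministically in time $O(t)$.
\end{cor}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, apply
Theorem~\ref{thr:main} with $z=2E+1$ and $\epsilon=1/\kappa$. The additive
terms in the number of tests and in the decoding time are both
$d(d\log N)^{1+o(1)}=o(dE)$.
\end{proof}

\section{Evaluation}
\label{sec:eval}

Our evaluation is asymptotic. The constants in Section~\ref{sub:con} are large,
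and we make no claim about instances of practical size.

\textit{Few defective items, no errors.} If $d=(\log N)^{O(1)}$ and
$\epsilon=1/2$, then $\Gamma=o(\log\log N)$. Theorem~\ref{thr:main} gives
$d^2(\log N)^{1+o(1)}$ tests, against $d^2(\log N)^{2-o(1)}$ in~\cite{bui}. For
$d=k$, the number of tests falls from $k^{4-o(1)}$ to $k^{3+o(1)}$, and the
bound on the decoding time falls from $k^{10-o(1)}$ to $k^{3+o(1)}$.

\textit{Few defective items, many errors.} Let $d=k$ and
$E=\lceil k^{5/2}\rceil$. Schemes $\langle2\rangle$ and $\langle3\rangle$ use
$k^{9/2-o(1)}$ and $O(k^4)$ tests, respectively. Our scheme uses the optimal
$(2\eu+o(1))k^{7/2}$ tests.

\textit{Many defective items.} Let $d=N^{\Theta(1)}$ with $d\le\sqrt N$.
Without errors, the $O(d^2)$ tests of~\cite{bui} are already optimal in order,
and our matrix has more. With $E\ge d^{1+\eta}$ errors, the overlap argument
needs at least about $8dE$ tests, whereas our scheme uses about $5.44\,dE$.

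\section{Conclusion}
\label{sec:cls}

We have constructed strongly explicit error-correcting disjunct matrices that
pay the optimal price per error, up to a factor $1+\epsilon$ when $d=o(N)$, and
that are decoded in almost linear time. In the range of
Corollary~\ref{cor:opt}, neither strong explicitness nor linear-time decoding
changes the asymptotic number of tests.

\textit{Open problem:} With few or no errors, our bound exceeds the random
coding bound $O(d^2\log N)$ by the factor $2^{O(\Gamma)}$. For large $d$, its
main source is the condition $q\gg I^m$ needed in Theorem~\ref{thr:hash}. We do
not know whether a strongly explicit $d$-disjunct matrix with $O(d^2\log N)$
tests exists for all $d$ and $N$.

\end{document}
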